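# Sharp Accuracy Limits of Q-Learning for State-Feedback LQG Control with an Unknown Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For state-feedback linear quadratic Gaussian (SF-LQG) control, Liu, Marelli, Fu and Cai compared system identification, which attains the Cramér–Rao lower bound (CRLB) for the Riccati solution, with a Q-learning algorithm, which was less accurate in their simulations. We determine how far Q-learning can be improved. We call an estimator model-free if, locally, its limiting error law is the same on linear plants and on nonlinear plants with the same Q-functions. Weighted and instrumental-variable forms of Q-learning have this property under standard conditions.

Take any stabilizable plant with $N\ge2$ states and non-singular state matrix and noise covariance, and any ergodic, persistently exciting input with finite eighth moments. We prove that the $N(N+1)/2$ asymptotic efficiencies of a model-free estimator, relative to the CRLB, add up to less than $N$. Moreover, some linear functional of the Riccati solution has more than $(N+2)/2$ times the CRLB variance. Both constants are optimal in every dimension. If $k\le N$ Bellman-type equations are fitted in place of one, the optimal bound on the sum is $kN-k(k-1)/2$. Hence fewer than $N$ equations cannot approach the CRLB on any such plant. With $N$ suitably weighted equations, it is approached on every controllable one as the input power grows.

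## I. Introduction

A controller for an unknown plant can be obtained by identifying a model, or by learning a Q-function directly. Liu, Marelli, Fu and Cai [1] compare the two routes for the SF-LQG problem, using the error covariance of the estimated Riccati solution $P$ as accuracy index. They establish asymptotic efficiency for identification and consistency for a least-squares Q-learning recursion. They do not quantify the loss of Q-learning. It thus remains possible that better weights, better instruments or a better input would remove it.

The closest quantitative result is due to Tu and Recht [2]. For the evaluation of a fixed linear policy, they show that least-squares temporal difference learning (LSTD) is always less accurate than identification, and is so by a factor of order $N$ on a particular family of plants. This concerns one algorithm under Gaussian data, and they leave lower bounds for a general notion of model-free method to future work. Recht [3] suggests that the loss occurs because a transition supplies $N$ equations to identification and only one to Q-learning. Cheikhi and Russo [4] attribute it to the existence of a larger class of models with the same value functions, and show that LSTD is a least-squares fit in such a class. Lower bounds over linear plants, such as [5], [6], apply to both routes alike and cannot separate them.

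A second line of work treats the Bellman equation as a conditional moment restriction. Efficiency bounds and optimal weights for such restrictions go back to Chamberlain [7], and were developed for Q-functions in [8], [9]. We use their standard devices, namely least favourable submodels and inverse-variance weighting. Our comparison class follows the viewpoint of [4] and the notion of value equivalence in [10]. Bounding the trace of a relative efficiency matrix is modelled on the Gill–Massar inequality in quantum estimation [11].

To our knowledge, no earlier result gives a dimension-dependent gap that holds for all plants, inputs and model-free estimators at once. Under the assumptions of Section II, we prove the following.

1. The efficiencies of every model-free estimator of $P$ add up to less than $N$. For $N\ge2$, the smallest is less than $2/(N+2)$. A local minimax version holds for arbitrary estimators (Theorem 7).
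2. If $k-1\le N-1$ auxiliary quadratic predictions are learned with the Q-function, the sum is less than $kN-k(k-1)/2$ (Theorem 7).
3. These bounds apply to consistent estimators that correlate Bellman residuals with non-degenerate instruments, including the recursion of [1] whenever it is strongly consistent (Theorem 10 and Proposition 11).
4. None of the constants can be improved. Moreover, $N$ equations approach the CRLB on every controllable plant as the input power grows (Theorems 13 and 14).

Section II states the problem, and Section III proves the matrix inequality behind the constants. Section IV gives the lower bound, and Section V shows that it covers Q-learning. Section VI constructs the extremal examples, and Section VII concludes.

**Notation.** $\mathbb S_N$ is the space of symmetric $N\times N$ matrices. We identify it with $\mathbb R^d$, $d=N(N+1)/2$, through the upper triangular entries when forming covariances. We put
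$$d_k=kN-\frac{k(k-1)}2,$$
so that $d_1=N$ and $d_N=d$. Projections and orthonormal bases in $\mathbb R^{N\times N}$ refer to the Frobenius inner product. Expectation is $\mathcal E$, and $\mathbf e_i$ is the $i$-th unit vector.

## II. Problem description

**The SF-LQG problem.** The plant is
$$x_{t+1}=F\xi_t+w_t,\qquad F=[A,B],\qquad \xi_t^\top=[x_t^\top,u_t^\top],\tag{1}$$
with $x_t\in\mathbb R^N$, $u_t\in\mathbb R^M$ and independent $w_t\sim\mathcal N(0,\Sigma)$, $\Sigma>0$. As in [1], $A$ is non-singular and $(A,B)$ is stabilizable. The cost is $\mathcal E\sum_t\gamma^t\xi_t^\top\Delta\xi_t$, where $\Delta=\operatorname{diag}(Q,R)>0$ and $0<\gamma<1$.

**The SF-LQG solution.** For $H\in\mathbb S_{N+M}$ let
$$\mathscr P(H)=\Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21},\qquad \Lambda=\Delta+\gamma H.$$
Then $P$ is the positive definite solution of $P=\mathscr P(F^\top PF)$, and the optimal gain is $L=\gamma(R+\gamma B^\top PB)^{-1}B^\top PA$. Put $K^\top=[I,-L^\top]$ and $A_c=FK$.

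From $RL=\gamma B^\top PA_c$ we get $A=(I+\gamma BR^{-1}B^\top P)A_c$, so $A_c$ is non-singular. From $P=Q+L^\top RL+\gamma A_c^\top PA_c$, the matrix $\sqrt\gamma A_c$ is stable. Hence the equation $Z=\gamma(Y+A_c^\top ZA_c)$ defines an invertible linear map $Z=\mathscr L(Y)$ on $\mathbb S_N$.

The derivative of $\mathscr P$ at $F^\top PF$ is $H\mapsto\gamma K^\top HK$. By the implicit function theorem, the Riccati solution $P_D$ of the plant $F+D$ is smooth near $D=0$, with derivative
$$\dot P(D)=\mathscr L\left(A_c^\top PDK+K^\top D^\top PA_c\right).\tag{2}$$

**Inputs and the CRLB.** The input is produced by a fixed causal policy, which may be randomized, nonlinear or adaptive. Let $\phi(\xi)$ list the quadratic monomials of $\xi$ and the constant $1$.

**Definition 1.** The input is *admissible* if there is a law $\pi$, with finite eighth moments and $\pi(\phi\phi^\top)>0$, such that under (1)
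$$\frac1T\sum_{t=1}^Tg(\xi_t)\to\pi(g)\quad\text{w.p.1, for each $\pi$-integrable }g.\tag{3}$$

This is an ergodic form of the assumptions of [1], with a moment condition. A stabilizing linear feedback plus non-degenerate Gaussian white noise is admissible.

Let $X=\pi(\xi\xi^\top)>0$. The Fisher information per sample in direction $D$ is $\operatorname{Tr}\{\Sigma^{-1}DXD^\top\}$, and there are no cross terms with $\Sigma$. The asymptotic CRLB $\mathcal C_\star$ for $P$ is therefore given by
$$\ell^\top\mathcal C_\star\ell=\max_{D\ne0}\frac{(\ell^\top\dot P(D))^2}{\operatorname{Tr}\{\Sigma^{-1}DXD^\top\}},\qquad\ell\in\mathbb R^d.\tag{4}$$
By Proposition 15 in the Appendix and the delta method, least-squares identification gives $\sqrt T(\hat P_T-P)\Rightarrow\mathcal N(0,\mathcal C_\star)$.

**Bellman equations.** Fix $1\le k\le N$. Let $S_1=P$, and fix $S_2,\dots,S_k\in\mathbb S_N$ such that $S_1,\dots,S_k$ are linearly independent. Ordinary Q-learning has $k=1$. For $Y\in\mathbb S_N$ and $h=(H_i,\eta_i)_{i\le k}\in(\mathbb S_{N+M}\times\mathbb R)^k$, define
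$$y(x;Y)=\left[x^\top Yx,\ x^\top S_2x,\ \dots,\ x^\top S_kx\right]^\top,$$
$$q_h(\xi)=\left(\xi^\top H_i\xi+\eta_i\right)_{i\le k}=\Phi(\xi)^\top h,\qquad \Psi h=\mathscr L(K^\top H_1K).$$
The learner fits the $k$ equations
$$\mathcal E\{y(x_{t+1};\mathscr P(H_1))\mid\xi_t\}=q_h(\xi_t).\tag{5}$$
The first is the Bellman optimality equation for the Q-function $\xi^\top(\Delta+\gamma H_1)\xi+\gamma\eta_1/(1-\gamma)$. The others are auxiliary one-step predictions.

The plant (1) satisfies (5) with $h$ equal to $\theta=(F^\top S_iF,\operatorname{Tr}\{\Sigma S_i\})_{i\le k}$. We write $\theta_D$ for the corresponding parameter of the plant $F+D$, in which $P_D$ replaces $S_1$.

The residual $\epsilon_t=y(x_{t+1};P)-q_\theta(\xi_t)$ has entries $2m^\top S_iw_t+w_t^\top S_iw_t-\operatorname{Tr}\{\Sigma S_i\}$, where $m=F\xi_t$. Its conditional covariance is
$$V(\xi)=J^\top J+C,\qquad J=2\Sigma^{1/2}[S_1m,\dots,S_km],\qquad C_{ij}=2\operatorname{Tr}\{S_i\Sigma S_j\Sigma\}.\tag{6}$$
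Linear independence gives $C>0$.

**Definition 2.** A *twin family* is a family of transition kernels $p_D(\cdot\mid\xi)$, indexed by $D$ near $0$ in $\mathbb R^{N\times(N+M)}$, such that:

1. $p_0$ is the plant (1);
2. $p_D$ satisfies (5) with $h=\theta_D$, for every $\xi$;
3. for some $r$, $p_D(\cdot\mid\xi)$ is Gaussian with mean and covariance smooth in $(D,\xi)$ on $\|\xi\|\le r$, and equals $\mathcal N((F+D)\xi,\Sigma)$ for $\|\xi\|>r$.

Since $Q>0$, any policy of finite cost has $\gamma^t\mathcal E\|x_t\|^2\to0$. The usual verification argument then shows that $p_D$ has exactly the same optimal Q-function, controller and cost as the linear plant $F+D$. The linear plants themselves form a twin family.

**Definition 3.** An estimator $\hat P_T$ is *model-free of order $k$* if there is one law, with finite covariance $\mathcal C$, to which $\sqrt T(\hat P_T-P_{D/\sqrt T})$ converges under $p_{D/\sqrt T}$, for every twin family and every $D$. When $k=1$ we say *model-free*.

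This is the usual regularity requirement of efficiency theory, extended to plants that (5) cannot tell apart from linear ones. It restricts neither the data seen by the estimator nor its memory or computations.

**Research problem.** The *efficiencies* of an estimator are the eigenvalues $\rho_1\ge\dots\ge\rho_d$ of $\mathcal C^{-1}\mathcal C_\star$. In the $j$-th principal direction, the estimator needs $1/\rho_j$ times as many samples as identification. We ask how large the $\rho_j$ can be. By Fatou's lemma, lower bounds on $\mathcal C$ also bound the lower limit of $T$ times the mean squared error used in [1].

## III. Preliminary result: projections of rank-one matrices

All our constants come from the following inequality.

**Proposition 4.** Let $G\in\mathbb R^{N\times N}$ be non-singular. Let $\mathcal D=\{GH:H\in\mathbb S_N\}$, and let $\mathcal D_0$ be the orthogonal complement of $G$ in $\mathcal D$. Denote the orthogonal projections onto these spaces by $\Pi$ and $\Pi_0$.

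1. There is a quadratic form $\beta$ on $\mathbb R^N$, of trace $d_k$, such that for all $b$ and all orthonormal $a_1,\dots,a_k$,
$$\sum_{j=1}^k\|\Pi(a_jb^\top)\|_{\mathrm F}^2\le\beta(b).$$
2. For all $b$ and all unit vectors $a$,
$$\|\Pi_0(ab^\top)\|_{\mathrm F}^2\le\|b\|^2-\frac{\|Gb\|^2}{\|G\|_{\mathrm F}^2}.$$
The right-hand side is a quadratic form of trace $N-1$.

*Proof.* The argument has three steps.

1\) By the singular value decomposition we may assume $G=\operatorname{diag}(g_i)$, with $g_1\ge\dots\ge g_N>0$. Put $c=Gb$ and $\omega_{il}=(g_i^2+g_l^2)^{-1}$. The matrices $\sqrt{\omega_{il}}\,(g_l\mathbf e_i\mathbf e_l^\top-g_i\mathbf e_l\mathbf e_i^\top)$, $i<l$, form an orthonormal basis of $\mathcal D^\perp$. Thus, for a unit vector $a$,
$$\|\Pi(ab^\top)\|_{\mathrm F}^2=\|b\|^2-a^\top\Omega a,\qquad a^\top\Omega a=\sum_{i<l}\omega_{il}\left([a]_ic_l-[a]_lc_i\right)^2.\tag{7}$$

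2\) For $i<l$ we have $\omega_{il}\ge\|G\|_{\mathrm F}^{-2}$. Lagrange's identity gives
$$a^\top\Omega a\ge\frac{\|c\|^2-(a^\top c)^2}{\|G\|_{\mathrm F}^2}.$$
Passing from $\Pi$ to $\Pi_0$ subtracts $(a^\top c)^2/\|G\|_{\mathrm F}^2$ from (7). This proves claim 2.

3\) For claim 1 we bound from below the sum of the $k$ smallest eigenvalues of $\Omega$. Keeping $c$ fixed, replace $g_l$ by $g_k$ in the weights, for every $l>k$. No weight increases, so the resulting matrix satisfies $\Omega'\le\Omega$.

The new form is invariant under a simultaneous orthogonal change of coordinates $k,\dots,N$ of $a$ and $c$. To compute its spectrum we may therefore replace $c$ by the vector $c'$ with
$$c'_i=c_i\ \ (i<k),\qquad c'_k=\Big(\sum_{l\ge k}c_l^2\Big)^{1/2},\qquad c'_l=0\ \ (l>k).$$
Then $\Omega'=\operatorname{diag}(\Omega_0,\mu I_{N-k})$, where $\mu=\sum_{l\le k}\omega_{kl}c_l'^2$ and
$$\Omega_0=\operatorname{diag}\Big(\sum_{l\le k}\omega_{il}c_l'^2\Big)_{i\le k}-\left[\omega_{il}c_i'c_l'\right]_{i,l\le k}.$$
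The last matrix is positive semidefinite, because $\omega_{il}=\int_0^\infty e^{-\tau g_i^2}e^{-\tau g_l^2}d\tau$. Also $\omega_{il}\le\omega_{kl}$ for $i\le k$. Hence $\Omega_0\le\mu I$, and the $k$ smallest eigenvalues of $\Omega'$ are those of $\Omega_0$. By Ky Fan's principle,
$$\sum_ja_j^\top\Omega a_j\ge\operatorname{Tr}\Omega_0\ge\sum_{i<l\le k}\omega_{il}(c_i^2+c_l^2).$$
So claim 1 holds with
$$\beta(b)=k\|b\|^2-\sum_{i<l\le k}\frac{g_i^2b_i^2+g_l^2b_l^2}{g_i^2+g_l^2}.$$
Each of the $k(k-1)/2$ subtracted forms has trace one. ∎

## IV. Lower bound for model-free estimation

In Section IV-A we construct twins that are hard to distinguish from the true plant. In Section IV-B we compare their information with that of the linear plants.

### A. Least favourable twins

Let $h(D)=(D^\top S_iF+F^\top S_iD,\,0)_{i\le k}$. From (2) and (6),
$$q_{h(D)}(\xi)=J^\top\Sigma^{-1/2}D\xi,\qquad\Psi h(D)=\dot P(D).$$
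For a twin family, let $\sigma_{D,t}$ be the derivative of $\log p_{\tau D}(x_{t+1}\mid\xi_t)$ at $\tau=0$. It is linear in $D$. Define the information $\mathcal I(D)=\pi(\mathcal E\{\sigma_{D,t}^2\mid\xi_t\})$.

**Lemma 5.** For every twin family and admissible input,
$$\mathcal E\{\epsilon_t\sigma_{D,t}\mid\xi_t\}=q_{h(D)}(\xi_t).\tag{8}$$
Under (1), the log-likelihood ratio of $T$ transitions of $p_{D/\sqrt T}$ against $p_0$ equals
$$\frac1{\sqrt T}\sum_{t=1}^T\sigma_{D,t}-\frac12\mathcal I(D)+o_p(1),\tag{9}$$
and the first term converges in law to $\mathcal N(0,\mathcal I(D))$.

*Proof.* The integral of $y(\cdot\,;P_D)$ against the signed measure $p_D(\cdot\mid\xi)-\mathcal N((F+D)\xi,\Sigma)$ is zero, and this measure vanishes at $D=0$. Differentiating there gives
$$\mathcal E\{\epsilon_t\sigma_{D,t}\mid\xi_t\}=\mathcal E\{\epsilon_tw_t^\top\Sigma^{-1}D\xi_t\mid\xi_t\}=J^\top\Sigma^{-1/2}D\xi_t,$$
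which is (8).

The input policy cancels from the likelihood ratio. On $\|\xi_t\|\le r$, the first three derivatives of the log-density in $D$ are bounded near $D=0$ by a constant times $1+\|w_t\|^2$. Outside this ball, the log-density is exactly quadratic in $D$, with a Hessian that does not depend on $w_t$.

In both cases, the score has zero conditional mean. The second derivative in direction $D$ has conditional mean $-\mathcal E\{\sigma_{D,t}^2\mid\xi_t\}$ and bounded conditional variance. The Taylor remainders add up to $O_p(T^{-1/2})$. The remaining claims follow from (3) and Proposition 15. ∎

Define $\Gamma(\xi)=JV^{-1}J^\top$. By (6), $\Gamma$ is positive semidefinite, has rank at most $k$, and has operator norm $\|\Gamma\|<1$.

**Lemma 6.** For every $r>0$ there is a twin family whose information is
$$\mathcal I_r(D)=\pi\left(v^\top\Gamma v\,1_{\|\xi\|\le r}+\|v\|^2\,1_{\|\xi\|>r}\right),\qquad v=\Sigma^{-1/2}D\xi.\tag{10}$$

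*Proof.* For $\|\xi\|\le r$ and small $\lambda\in\mathbb R^k$, consider the density proportional to $\exp(\lambda^\top y(x;P))\,p_0(x\mid\xi)$. It is Gaussian. We choose $\lambda$ so that the mean of $y(x;P_D)$ under it equals $q_{\theta_D}(\xi)$.

At $D=0$, this equation is solved by $\lambda=0$, and its Jacobian in $\lambda$ is $V(\xi)\ge C>0$. The implicit function theorem and compactness of the ball give a smooth solution $\lambda(D,\xi)$, for all $D$ in one neighbourhood of $0$. Outside the ball we use the linear plant $F+D$. This defines a twin family.

On the ball its score is $\dot\lambda^\top\epsilon_t$, where $\dot\lambda$ is the derivative of $\lambda$ in direction $D$. By (8), $V\dot\lambda=J^\top v$. The conditional variance of the score is thus $v^\top\Gamma v$. Outside the ball it is $\|v\|^2$. ∎

### B. Accuracy bound

We can now prove the main result.

**Theorem 7.** For every plant as in Section II, every admissible input and every choice of $S_2,\dots,S_k$, there are a twin family and a matrix $\mathcal C_k>0$ with the following properties.

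1. Every model-free estimator of order $k$ has $\mathcal C\ge\mathcal C_k$.
2. For every estimator, model-free or not, and every $W\ge0$,
$$\lim_{c\to\infty}\liminf_{T\to\infty}\sup_{\|D\|\le c}T\,\mathcal E_{p_{D/\sqrt T}}\|\hat P_T-P_{D/\sqrt T}\|_W^2\ge\operatorname{Tr}\{W\mathcal C_k\}.$$
3. $\operatorname{Tr}\{\mathcal C_k^{-1}\mathcal C_\star\}<d_k$. If $k=1$ and $N\ge2$, the smallest eigenvalue of $\mathcal C_1^{-1}\mathcal C_\star$ is less than $2/(N+2)$.

In particular, every model-free estimator of order $k$ satisfies
$$\rho_1+\dots+\rho_d<kN-\frac{k(k-1)}2,\tag{11}$$
and, if $k=1$ and $N\ge2$,
$$\max_{\ell\ne0}\frac{\ell^\top\mathcal C\ell}{\ell^\top\mathcal C_\star\ell}>\frac{N+2}2.\tag{12}$$

*Proof.* The argument has four steps.

1\) We first find the perturbations that determine the CRLB. Put
$$\Xi=K^\top X^{-1}K,\qquad b=\Xi^{-1/2}K^\top X^{-1}\xi,\qquad G=\Sigma^{1/2}PA_c\Xi^{-1/2}.$$
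Then $\pi(bb^\top)=I_N$ and $G$ is non-singular. For $E\in\mathbb R^{N\times N}$ let $D_E=\Sigma^{1/2}E\,\Xi^{-1/2}K^\top X^{-1}$. We have $\Sigma^{-1/2}D_E\xi=Eb$, so the Fisher information of the linear plants in direction $D_E$ is $\|E\|_{\mathrm F}^2$. By (2),
$$\dot P(D_E)=\mathscr L\left(\Xi^{1/2}(G^\top E+E^\top G)\Xi^{1/2}\right).$$
The kernel of this map is $\mathcal D^\perp$, with $\mathcal D$ as in Proposition 4. Its restriction to $\mathcal D$ is therefore a bijection onto $\mathbb S_N$. Let $\mathcal J$ be the matrix of that restriction in an orthonormal basis $E_1,\dots,E_d$ of $\mathcal D$.

For an arbitrary $D$, put $E=\Sigma^{-1/2}DK\Xi^{-1/2}$. Then $D_EK=DK$, so $\dot P(D)=\dot P(D_E)$. Also $E=\pi(\Sigma^{-1/2}D\xi b^\top)$, so Bessel's inequality gives $\operatorname{Tr}\{\Sigma^{-1}DXD^\top\}\ge\|E\|_{\mathrm F}^2$. The maximum in (4) may thus be restricted to $D_E$ with $E\in\mathcal D$, and
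$$\mathcal C_\star=\mathcal J\mathcal J^\top.$$

2\) Let $\mathbf I_r$ be the matrix of the form $E\mapsto\mathcal I_r(D_E)$ on $\mathcal D$. As $r\to\infty$, it decreases to the matrix $\mathbf I$ of
$$E\mapsto\pi\left((Eb)^\top\Gamma(Eb)\right)=\pi\left(q_{h(D_E)}^\top V^{-1}q_{h(D_E)}\right).$$
If $0\neq E\in\mathcal D$, then $\Psi h(D_E)\ne0$, so $h(D_E)\ne0$. Since $\pi(\phi\phi^\top)>0$, it follows that $\mathbf I>0$.

3\) For each $\xi$ there are orthonormal $a_1,\dots,a_k$ with $\Gamma\le\|\Gamma\|\sum_ja_ja_j^\top$. By Proposition 4,
$$\sum_{i=1}^d(E_ib)^\top\Gamma(E_ib)\le\|\Gamma\|\sum_{j=1}^k\|\Pi(a_jb^\top)\|_{\mathrm F}^2\le\|\Gamma\|\,\beta(b).$$
Here $\beta\ge0$, $\pi(\beta(b))=d_k>0$, and $\|\Gamma\|<1$ everywhere. Hence $\operatorname{Tr}\mathbf I<d_k$.

If $k=1$ and $N\ge2$, the same argument with claim 2 of Proposition 4 shows that the restriction of the form to $\mathcal D_0$ has trace less than $N-1$. Since $\dim\mathcal D_0=(N-1)(N+2)/2$, the smallest eigenvalue of $\mathbf I$ is less than $2/(N+2)$.

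4\) Fix $r$ so large that these strict inequalities hold for $\mathbf I_r$. Take the family of Lemma 6, and put $\mathcal C_k=\mathcal J\mathbf I_r^{-1}\mathcal J^\top$. Then $\mathcal C_k^{-1}\mathcal C_\star$ is similar to $\mathbf I_r$, which gives claim 3. Claims 1 and 2 follow from (9) and Proposition 16, applied to the subfamily indexed by $E\in\mathcal D$. ∎

The loss affects most directions, and it also bounds the scalar index used in the simulations of [1].

**Corollary 8.** A model-free estimator of order $k$ satisfies
$$\rho_j<\frac{d_k}j\quad(1\le j\le d),\qquad\operatorname{Tr}\mathcal C>\frac{(\operatorname{Tr}\mathcal C_\star^{1/2})^2}{d_k}.$$

*Proof.* The first bound follows from (11) and the ordering of the $\rho_j$. For the second, the Cauchy–Schwarz inequality gives $(\operatorname{Tr}\mathcal C_\star^{1/2})^2\le\operatorname{Tr}\mathcal C\cdot\operatorname{Tr}\{\mathcal C^{-1}\mathcal C_\star\}$. ∎

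For $k=1$, at least half of the principal directions thus lose a factor above $(N+1)/4$. The trace loses a factor of order $N$ when $\mathcal C_\star$ is well conditioned. It can lose less when a few directions dominate $\mathcal C_\star$.

**Remark 9.** The argument also applies to estimators of the gain $L$ that are model-free of order $k$ in the same sense. For $D=\dot B\,[L,I]$ we have $DK=0$, so $\dot P=0$ and $(R+\gamma B^\top PB)\dot L=\gamma\dot B^\top PA_c$. Hence $D\mapsto\dot L$ is onto.

In place of $\mathcal D$, use the complement of its kernel that is orthogonal for the Fisher information of the linear plants. The limit of (10) is positive definite there, because $h(D)=0$ implies $\dot L=0$. Its trace is at most its trace over all $D$, which is $\pi(\xi^\top X^{-1}\xi\operatorname{Tr}\Gamma)<k(N+M)$. So the $MN$ efficiencies for $L$ add up to less than $k(N+M)$. We do not claim that this constant is sharp.

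## V. Estimators based on Q-learning

In Section V-A we show that solving the Bellman equations with arbitrary instruments gives a model-free estimator. In Section V-B we apply this to a weighted version of the algorithm of [1].

### A. Asymptotic properties of instrumental estimators

Let $Z_t$ be a matrix of the same size as $\Phi_t=\Phi(\xi_t)$, computed from the data up to $\xi_t$. Assume that (3) holds for the pair $(\xi_t,Z_t)$, with a joint law again denoted by $\pi$. Assume also that $\pi(\|Z\|^2(1+\|\xi\|^2))<\infty$ and that $U=\pi(Z\Phi^\top)$ is non-singular.

For $k=1$, the choice $Z_t=\Phi_t$ in (13) below describes the fixed points of least-squares value iteration and policy iteration. Other choices give weights, instrumental variables and eligibility traces.

**Theorem 10.** Let $\hat\theta_T=(\hat H_i,\hat\eta_i)_{i\le k}$ and $\hat P_T=\mathscr P(\hat H_1)$. Suppose that, under (1) with an admissible input, $\hat\theta_T\to\theta$ in probability and
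$$\sum_{t=1}^TZ_t\left[y(x_{t+1};\hat P_T)-q_{\hat\theta_T}(\xi_t)\right]=o_p(\sqrt T).\tag{13}$$
Then $\hat P_T$ is model-free of order $k$, with
$$\mathcal C=\Psi U^{-1}\pi(ZVZ^\top)U^{-\top}\Psi^\top.$$

*Proof.* The argument has two steps.

1\) For $Y\in\mathbb S_N$, let $\iota(Y)$ be the parameter with first component $(F^\top YF,\operatorname{Tr}\{\Sigma Y\})$ and all other components zero. Put $Y=\hat P_T-P$ and $h=\hat\theta_T-\theta-\iota(Y)$. The bracket in (13) equals
$$\epsilon_t-\Phi_t^\top h+\mathbf e_1\left(2\xi_t^\top F^\top Yw_t+w_t^\top Yw_t-\operatorname{Tr}\{\Sigma Y\}\right).$$
The last term is linear in $Y$, and its coefficients have zero conditional mean. By Proposition 15,
$$(U+o_p(1))h=\frac1T\sum_tZ_t\epsilon_t+o_p(\|Y\|+T^{-1/2}).$$
Differentiability of $\mathscr P$ gives $Y=\gamma K^\top(H_1+F^\top YF)K+o_p(\|h\|+\|Y\|)$, where $H_1$ is the first matrix in $h$. Hence $Y=\Psi h+o_p(\|h\|)$. Together, these relations give $h=O_p(T^{-1/2})$ and
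$$\sqrt T(\hat P_T-P)=\Psi U^{-1}\frac1{\sqrt T}\sum_{t=1}^TZ_t\epsilon_t+o_p(1).\tag{14}$$

2\) Take any twin family. By Proposition 15, (14) and the first term of (9) are jointly asymptotically normal. By (8), their limiting cross-covariance is
$$\Psi U^{-1}\pi(Z\Phi^\top)h(D)=\dot P(D).$$
By claim 3 of Proposition 16, $\sqrt T(\hat P_T-P)\Rightarrow\mathcal N(\dot P(D),\mathcal C)$ under $p_{D/\sqrt T}$. Subtracting $\sqrt T(P_{D/\sqrt T}-P)\to\dot P(D)$ completes the proof. ∎

### B. Weighted algorithm

Let $W(\xi)>0$ be a bounded measurable $k\times k$ weight, and put $Z_t=\Phi_tW(\xi_t)$. Define
$$\vartheta_T(Y)=\Big(\sum_{t=1}^TZ_t\Phi_t^\top\Big)^{-1}\sum_{t=1}^TZ_t\,y(x_{t+1};Y).$$
Let $\mathscr R_T(Y)=\mathscr P(H_1)$, where $H_1$ is the first matrix in $\vartheta_T(Y)$.

The *batch* estimator applies $\mathscr R_T$ to $Q$ a total of $T$ times. The *online* estimator is $\hat P_T=\mathscr R_T(\hat P_{T-1})$. Either returns $Q$ if an inverse fails to exist. For $k=1$ and $W=1$, the online estimator is the recursion of [1].

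**Proposition 11.** Under an admissible input, the batch estimator satisfies the hypotheses of Theorem 10. So does the online estimator, provided that it converges to $P$ w.p.1.

*Proof.* The conditions on $Z_t$ follow from Definition 1. The rest has three steps, in which all limits hold w.p.1.

1\) Suppose that $\hat P_T=\mathscr R_T(Y_T)$, and put $\hat\theta_T=\vartheta_T(Y_T)$. The left-hand side of (13) vanishes if $Y_T$ is put in place of $\hat P_T$. By (3) and Proposition 15, the coefficients of the affine map $\vartheta_T$ converge to those of $Y\mapsto\theta+\iota(Y-P)$. It therefore suffices to show that $Y_T\to P$ and $\hat P_T-Y_T=o(T^{-1/2})$.

2\) It also follows that $\mathscr R_T$ converges to the Riccati map $\mathscr R(Y)=\mathscr P(F^\top YF)$, together with its derivative, uniformly on compact sets of positive definite matrices. The derivative of $\mathscr R$ at $P$ is $Y\mapsto\gamma A_c^\top YA_c$, which has spectral radius less than one. So, in a suitable norm, there are $\kappa<1$ and a closed ball $\mathcal B$ around $P$ that $\mathscr R_T$ eventually maps into itself with Lipschitz constant $\kappa$. Its fixed point in $\mathcal B$ tends to $P$.

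The Riccati iteration started at $Q$ converges to $P$ [1, Sec. III]. Hence a fixed number of iterations of $\mathscr R_T$ takes $Q$ into $\mathcal B$, for all large $T$. The last two batch iterates then tend to $P$ and differ by $O(\kappa^T)$.

3\) For the online estimator, (3) with $g=\|\xi\|^8$ gives $\|\xi_T\|^4=o(\sqrt T)$. The sample averages defining $\vartheta_T$ therefore change by $o(T^{-1/2})$ in one step, and so does $\mathscr R_T$, uniformly on $\mathcal B$. Thus
$$\|\hat P_T-\hat P_{T-1}\|\le\kappa\|\hat P_{T-1}-\hat P_{T-2}\|+o(T^{-1/2}),$$
which implies $\hat P_T-\hat P_{T-1}=o(T^{-1/2})$. ∎

We call the batch estimator with $W=V^{-1}$ *variance-weighted Q-learning*. This weight is bounded by $C^{-1}$. Theorem 10 gives $\mathcal C=\Psi\,\pi(\Phi V^{-1}\Phi^\top)^{-1}\Psi^\top$, that is,
$$\ell^\top\mathcal C\ell=\max_{h\ne0}\frac{(\ell^\top\Psi h)^2}{\pi(q_h^\top V^{-1}q_h)}.\tag{15}$$

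**Remark 12.** The weight $V^{-1}$ depends on the plant, but under the Gaussian inputs of Section VI it can be learned without a model. The entries of $V$ are linear in $\phi$. Regressing on $\phi$ the products of past residuals of the unweighted batch estimate gives a function $\hat V_t$ with strongly consistent coefficients.

Raise its eigenvalues to at least $\frac12\lambda_{\min}(\hat V_t(0))$ and invert, using the identity whenever $\hat V_t(0)$ is undefined or not positive definite. Since $V\ge V(0)=C$, the resulting weight differs from $V^{-1}$ by $o(1)(1+\|\xi\|^2)$. All moments are finite, so the sample averages above keep their limits. The sum in (14) changes by a martingale with predictable variation $o(T)$. Hence (14) and (15) are unchanged.

## VI. Examples attaining the bounds

Section VI-A shows that (11) is sharp, and Section VI-B does the same for (12). Section VI-C specializes the results to the test system of [1].

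### A. Sum of the efficiencies

**Theorem 13.** Let $(A,B)$ be controllable with $A$ non-singular, and let $1\le k\le N$. Take $S_i=\mathbf e_i\mathbf e_i^\top$ for $2\le i\le k$, and
$$\Sigma=\operatorname{diag}(\Sigma_1,\delta I_{N-k}),\qquad u_t=-L_0x_t+s\nu_t.$$
Here $\Sigma_1>0$ is any $k\times k$ matrix, $A-BL_0$ is stable, and $\nu_t$ is standard Gaussian white noise. Given $\alpha>0$, variance-weighted Q-learning has
$$\rho_1\ge\dots\ge\rho_{d_k}>1-\alpha$$
for every sufficiently large $s$ and then every sufficiently small $\delta>0$.

Thus the constant in (11) is optimal. For $k=N$ there is no $\delta$, so for every $\Sigma>0$ all $d$ efficiencies tend to one as $s\to\infty$.

*Proof.* The argument has four steps.

1\) We reduce to $\delta=0$. The law $\pi$ is $\mathcal N(0,X_0+s^2X_1)$, where $X_0\ge0$ is linear in $\Sigma$, and $X_1>0$ by controllability. The leading $k\times k$ blocks of $S_1,\dots,S_k$ are linearly independent, since $[P]_{1,1}>0$. Hence $C>0$ also at $\delta=0$, and (15) extends continuously to $\delta=0$ by dominated convergence. The same holds for (4), after substituting $D=\Sigma^{1/2}E$ with $E\in\mathbb R^{N\times(N+M)}$.

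For $\delta>0$, taking $h=h(D)$ in (15) and using $\Gamma\le I$ gives $\mathcal C\ge\mathcal C_\star$. This persists at $\delta=0$, which we assume in steps 2 and 3.

2\) As $s\to\infty$, $s^2\mathcal C_\star$ tends to the matrix $\mathcal C_\infty$ given by
$$\ell^\top\mathcal C_\infty\ell=\max_{D_1\ne0}\frac{(\ell^\top\dot P(D))^2}{\operatorname{Tr}\{\Sigma_1^{-1}D_1X_1D_1^\top\}},\qquad D=\begin{bmatrix}D_1\\0\end{bmatrix},\quad D_1\in\mathbb R^{k\times(N+M)}.$$
The matrix $A_c^\top P$ is non-singular, and $D_1K$ ranges over all $k\times N$ matrices. So, up to a congruence, the arguments of $\mathscr L$ in (2) range over the symmetric matrices whose trailing block of size $N-k$ is zero. Therefore $\mathcal C_\infty$ has rank $d_k$.

3\) We show that $\limsup_{s\to\infty}s^2\ell^\top\mathcal C\ell\le\ell^\top\mathcal C_\infty\ell$ for each $\ell$. Write $\xi=s\zeta_s$, where $\zeta_s=(X_1+s^{-2}X_0)^{1/2}z$ and $z$ is standard normal. Replace each $\eta_i$ by $s^2\eta_i$, which leaves $\Psi h$ unchanged. Then (15) becomes
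$$s^2\ell^\top\mathcal C\ell=\max_{\|h\|=1}\frac{(\ell^\top\Psi h)^2}{\mathcal E\{q_h^\top(J^\top J+s^{-2}C)^{-1}q_h\}},$$
with $q_h$ and $J$ evaluated at $\zeta_s$. Choose a sequence of values of $s$ that attains the upper limit and along which maximizers converge to a unit vector $h$.

Let $\zeta=X_1^{1/2}z$ and $m=F\zeta$. The leading $k\times k$ block of $J(\zeta)$ has determinant equal to a non-zero constant times $[Pm]_1m_2\cdots m_k$. Each factor is a non-zero linear form in $\zeta$, because $F$ has full row rank. So this block is invertible w.p.1. By Fatou's lemma, the lower limit of the denominators is at least
$$\mathcal E\{q_h^\top(J^\top J)^{-1}q_h\}=\mathcal E\{f^\top\Sigma_1^{-1}f\}\in(0,\infty],$$
where $f(\zeta)\in\mathbb R^k$ solves
$$2\sum_{j\le k}[Pm]_jf_j=[q_h]_1,\qquad 2m_if_i=[q_h]_i\quad(2\le i\le k).$$
If this expectation is infinite, the upper limit is zero and the claim holds.

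Otherwise $f$ is square integrable. The quotient of an even quadratic polynomial by a non-zero linear form is square integrable under a non-degenerate Gaussian law only if the numerator vanishes on the kernel of the form. In that case the quotient is itself a linear form. Applying this to the equations with $i\ge2$ shows that $f_2,\dots,f_k$ are linear. Applying it then to the first equation shows that $f_1$ is linear.

Hence $f=D_1\zeta$ for some $D_1$. With $D$ as in step 2, the first equation gives $H_1=D^\top PF+F^\top PD$, so $\Psi h=\dot P(D)$. Also $\mathcal E\{f^\top\Sigma_1^{-1}f\}=\operatorname{Tr}\{\Sigma_1^{-1}D_1X_1D_1^\top\}$. The claim follows from the formula for $\mathcal C_\infty$.

4\) Since $\mathcal C\ge\mathcal C_\star$, steps 2 and 3 give $s^2\mathcal C\to\mathcal C_\infty$. Thus $\ell^\top\mathcal C_\star\ell/\ell^\top\mathcal C\ell\to1$, uniformly over non-zero $\ell$ in the range of $\mathcal C_\infty$. For large fixed $s$, this ratio exceeds $1-\alpha$ on that subspace, and by step 1 it still does for small $\delta>0$. The subspace has dimension $d_k$, so the Courant–Fischer theorem gives $\rho_{d_k}>1-\alpha$. ∎

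For $k<N$, Corollary 8 gives $\rho_d<d_k/d<1$, uniformly over plants, inputs and auxiliary matrices. Hence $N$ is the least number of equations with which the CRLB can be approached.

### B. Smallest efficiency

**Theorem 14.** Let $k=1$. For all $N\ge2$, $M\ge1$ and $\alpha>0$, there is a controllable plant as in Section II on which variance-weighted Q-learning, with a Gaussian white input, satisfies
$$\mathcal C\le\Big(\frac{N+2}2+\alpha\Big)\mathcal C_\star.$$

*Proof.* The argument has three steps.

1\) Start from $A=aI$ with $0<a<1$, $B=0$, $Q=\Sigma=I$, $R=I$ and $u_t\sim\mathcal N(0,I)$. Then $P=pI$ for a scalar $p$, and $L=0$. Under $\pi$, $x=sz$, where $s^2=(1-a^2)^{-1}$ and $z$ is standard normal and independent of $u$. With $\chi=\|z\|^2$ and $\kappa=N/(2a^2s^2)$, (6) gives
$$V=4p^2a^2s^2(\chi+\kappa).$$

We evaluate the forms $\mathcal C_\star^{-1}$ and $\mathcal C^{-1}$ at $\mathscr L(Y)$, for $Y\in\mathbb S_N$. By (4), the first is the minimum of $s^2\|D_x\|_{\mathrm F}^2$ subject to $pa(D_x+D_x^\top)=Y$. This equals $s^2\operatorname{Tr}\{Y^2\}/(4p^2a^2)$.

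By (15), the second is the minimum of $\pi(q_h^2/V)$ over those $h$ whose state block is $Y$. The part of $q_h$ that is bilinear in $(x,u)$ is odd in $z$, so it can only increase this quantity. For fixed $u$, the remaining free terms are constant in $z$. The ratio of the second form to the first is therefore
$$\frac1{\operatorname{Tr}\{Y^2\}}\min_{c\in\mathbb R}\mathcal E\left\{\frac{(z^\top Yz+c)^2}{\chi+\kappa}\right\}.$$

2\) If $\operatorname{Tr}Y=0$, then, conditionally on $\chi$, the variable $z^\top Yz$ has mean zero and second moment $2\chi^2\operatorname{Tr}\{Y^2\}/(N(N+2))$. So the traceless matrices and the multiples of $I$ are eigenspaces. Their efficiencies are, respectively,
$$\frac2{N(N+2)}\,\mathcal E\left\{\frac{\chi^2}{\chi+\kappa}\right\}\qquad\text{and}\qquad\frac1N\left(N+\kappa-\frac1{\mathcal E\{(\chi+\kappa)^{-1}\}}\right).$$
Let $a\to1$, so that $\kappa\to0$. We have $\mathcal E\chi=N$ and $1/\mathcal E\{\chi^{-1}\}=N-2$, including for $N=2$. The two efficiencies thus tend to $2/(N+2)$ and $2/N$.

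3\) Fix $a$ such that the required inequality holds strictly. Both (4) and (15) are continuous in $(A,B)$ near $(aI,0)$, and controllable pairs are dense. A nearby controllable pair gives the result. ∎

### C. Test system

The plant simulated in [1] has
$$A=\begin{bmatrix}-0.6&-0.4\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\Sigma=0.01I.$$
It is stable and controllable, and $\det A=0.4$. By Theorem 7, under any admissible input every model-free estimator has $\rho_1+\rho_2+\rho_3<2$ and $\rho_3<1/2$. Some linear functional of $P$ therefore always needs more than twice the samples required by identification.

By Theorem 13, it suffices to add one equation, predicting the square of the second state, and to weight the two residuals jointly. All three efficiencies then tend to one as the power of a Gaussian white input grows.

## VII. Conclusion

The accuracy gap observed in [1] is a consequence of relying on a single Bellman equation. On every plant satisfying our assumptions, and under every admissible input, a model-free estimator has average efficiency below $2/(N+1)$. For $N\ge2$, it loses a factor above $(N+2)/2$ in its worst direction. Both constants are optimal over plants, although a given plant may force a larger loss.

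The $k$-th equation raises the best possible sum of efficiencies by exactly $N-k+1$. With $N$ equations, the CRLB is approached on controllable plants at high input power. All of these statements are asymptotic in the sample size at fixed dimension.

## Appendix: Limit theorems

**Proposition 15.** Assume (3) for $(\xi_t,Z_t)$. Let $g_t=g(\xi_t,Z_t,w_t)$ be a vector with zero mean given $(\xi_t,Z_t)$ and with $\pi$-integrable conditional covariance $v(\xi_t,Z_t)$. Then $T^{-1}\sum_{t\le T}g_t\to0$ w.p.1, and $T^{-1/2}\sum_{t\le T}g_t\Rightarrow\mathcal N(0,\pi(v))$.

*Proof.* The noise $w_t$ is independent of the past, so the sums form a locally square integrable martingale. By (3), the averages of the conditional covariances $v_t$ converge to $\pi(v)$. Summation by parts gives $\sum_t\operatorname{Tr}\{v_t\}/t^2<\infty$ w.p.1, so the martingale strong law applies [12, Th. 2.18]. Applying (3) to $\mathcal E\{\|g_t\|^21_{\|g_t\|>c}\mid\xi_t,Z_t\}$ and letting $c\to\infty$ gives the conditional Lindeberg condition. The martingale central limit theorem then applies [12, Cor. 3.1]. ∎

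The next statement collects the convolution theorem, the local asymptotic minimax theorem and Le Cam's third lemma [13, Secs. 3.10–3.11].

**Proposition 16.** Consider laws $\mathbb P_{T,e}$, $e\in\mathbb R^n$, such that under $\mathbb P_{T,0}$
$$\log\frac{d\mathbb P_{T,e}}{d\mathbb P_{T,0}}=e^\top\varsigma_T-\frac12e^\top\mathbf Ie+o_p(1),\qquad\varsigma_T\Rightarrow\mathcal N(0,\mathbf I).$$
Let the parameter $\psi_T(e)$ satisfy $\sqrt T(\psi_T(e)-\psi_T(0))\to\mathcal Je$. In claims 1 and 2, assume $\mathbf I>0$.

1. If $\sqrt T(\hat\psi_T-\psi_T(e))$ has the same limit law under $\mathbb P_{T,e}$ for all $e$, then this law is the convolution of $\mathcal N(0,\mathcal J\mathbf I^{-1}\mathcal J^\top)$ with another law.
2. For every estimator and every $W\ge0$,
$$\lim_{c\to\infty}\liminf_{T\to\infty}\sup_{\|e\|\le c}T\,\mathcal E_{T,e}\|\hat\psi_T-\psi_T(e)\|_W^2\ge\operatorname{Tr}\{W\mathcal J\mathbf I^{-1}\mathcal J^\top\}.$$
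3. Suppose that, under $\mathbb P_{T,0}$, $(Y_T,e^\top\varsigma_T)$ has a centred normal limit in which the first component has covariance $\mathcal C$ and the cross-covariance is $\mu$. Then $Y_T\Rightarrow\mathcal N(\mu,\mathcal C)$ under $\mathbb P_{T,e}$.
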